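# Two $\Omega(\frac1t)$ lower bounds for distributed dual averaging with time-varying parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** With second-order consensus and a constant control parameter, distributed dual averaging solves smooth convex constrained problems at an $O(\frac1t)$ rate. Gradient descent, with or without projection, beats this rate when its stepsizes vary suitably over time. This work shows that dual averaging does not, under either of the two usual ways of varying its parameter. When gradients are weighted equally, there is for each horizon one unconstrained problem in three dimensions on which every control sequence leaves an $\Omega(\frac1t)$ error. When the control parameter is constant and the gradients receive arbitrary nonnegative weights fixed in advance, there is a problem over a nonnegative orthant with an $\Omega(\frac1t)$ error. Both bounds use the Euclidean prox-function, hold on every network, and apply to every feasible point in the span of the iterates. As an example, the silver stepsize schedule is shown to make the worst-case error of the last iterate grow faster than any polynomial.

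## 1. Introduction

We consider a network of agents that minimize the sum of their smooth convex objectives over a shared constraint set. In distributed dual averaging, each agent estimates the accumulated global gradient and maps this estimate to the feasible set. The method was introduced by Duchi et al. (2012), building on Nesterov (2009), with an $O(\frac1{\sqrt t})$ rate for nonsmooth problems. Liu et al. (2019) showed that, for smooth problems, a second-order consensus scheme permits a constant control sequence and gives an $O(\frac1t)$ rate. Later work introduced time-varying gradient weights, together with strong convexity in Liu et al. (2021) and with additional primal sequences in Liu et al. (2020).

For gradient descent, time-varying parameters suffice for acceleration. The silver stepsize schedule of Altschuler and Parrilo (2025) has an $O(t^{-\vartheta})$ rate, where $\vartheta=\log_2(1+\sqrt2)\approx1.27$. Bok and Altschuler (2025) proved that this rate persists under projection. Ma and Chen (2026) gave a lower bound for predetermined schedules, and Jeong and Hong (2026) showed that the exponent $\vartheta$ is optimal.

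Without constraints, Euclidean dual averaging with a constant control parameter is gradient descent, and the weights are its stepsizes. The resulting $\Omega(t^{-\vartheta})$ bound is, to our knowledge, the best published one for arbitrary weights. The $\Omega(\frac1t)$ bounds of Dragomir et al. (2022) and Aguirre and Ostrovskii (2026) concern relative smoothness. They do not apply to Lipschitz gradients, for which momentum methods attain $O(\frac1{t^2})$. With constraints, dual averaging differs from projected gradient descent only in that it continues from the unprojected point; see Juditsky et al. (2023). *Can the $O(\frac1t)$ rate of distributed dual averaging then be improved by varying its control sequence, or by varying its weights?*

This work answers both parts in the negative. For the control sequence, a short three-dimensional example suffices. The main contribution concerns predetermined nonnegative weights with a constant control parameter. Here we raise the lower bound for constrained problems from $\Omega(t^{-\vartheta})$ to the optimal order $\Omega(\frac1t)$, which separates the two forms of projection by a polynomial factor. The reason is that a coordinate with a negative dual variable stays at zero even under a large gradient. It can be timed to leave zero exactly when a long step is taken.

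Several ingredients have precedents. Huber functions are standard slow instances (Drori and Teboulle, 2014). Overshooting after a long step is exploited for gradient descent by Kornowski and Shamir (2024), and successive overshoots by Ma and Chen (2026) and Jeong and Hong (2026). Placing the minimizer in an unexplored coordinate goes back to Nemirovsky and Yudin (1983). The new ingredient is the timed release of constrained coordinates.

*Notation*: $\|\cdot\|$ is the Euclidean norm, $\Pi_{\mathcal X}$ the projection onto $\mathcal X$, and $\mathbb R^m_+$ the nonnegative orthant. We write $x[j]$ for a coordinate of $x$, and $u_+=\max\{u,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz on the whole space.

## 2. Problem Statement and Preliminaries

### 2.1 Problem Statement

The agents solve

$$\min_{x\in\mathcal X} f(x)=\sum_{i=1}^n f_i(x).\tag{1}$$

**Assumption 1.** Each $f_i:\mathbb R^m\to\mathbb R$ is convex and $L$-smooth. The set $\mathcal X$ is closed and convex, $0\in\mathcal X$, and (1) has a minimizer $x^*$ with $\|x^*\|\le R$.

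**Assumption 2.** The agents communicate over a fixed connected graph through a doubly stochastic matrix $P=[p_{ij}]$ with positive diagonal.

The prox-function is $d(x)=\frac12\|x\|^2$ throughout.

### 2.2 Preliminaries

**Definition 1.** The Bregman divergence of a differentiable convex function $\phi$ is
$$D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle .$$

It is nonnegative and additive in $\phi$. If $x^*$ minimizes $\phi$ over $\mathcal X$, the optimality condition gives

$$\phi(x)-\phi(x^*)\ge D_\phi(x,x^*),\qquad x\in\mathcal X.\tag{2}$$

**Definition 2.** For $\alpha,\nu\ge0$, the Huber function $\psi_{\alpha,\nu}:\mathbb R\to\mathbb R$ is determined by
$$\psi_{\alpha,\nu}(0)=0,\qquad \psi_{\alpha,\nu}'(u)=\max\{-\alpha,\min\{u,\nu\}\}.$$

It is nonnegative, convex and $1$-smooth. It equals $\nu u-\nu^2/2$ for $u\ge\nu$, and $\alpha|u|-\alpha^2/2$ for $u\le-\alpha$.

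## 3. Algorithms under Study

### 3.1 Centralized Dual Averaging

Given a control sequence $a_t>0$ and weights $w_t\ge0$, dual averaging applied to $\phi$ starts from $x_0=z_0=0$ and iterates

$$z_{t+1}=z_t-w_t\nabla\phi(x_t),\qquad x_{t+1}=\Pi_{\mathcal X}(a_tz_{t+1}).\tag{3}$$

Put $W_t=\sum_{k<t}w_k$. The *weight* of a set of indices is the sum of the corresponding $w_k$.

All our constraint sets are cones, which allows the following *rescaling*. For $\alpha,\sigma>0$, replace $\phi$ by $\alpha\sigma^2\phi(\cdot/\sigma)$ and $w_t$ by $w_t/\alpha$. This multiplies the iterates and minimizers by $\sigma$, the smoothness constant by $\alpha$, and objective gaps and divergences by $\alpha\sigma^2$. Hence $L$ and $R$ may be normalized freely.

### 3.2 Distributed Dual Averaging with Time-Varying Parameters

Starting from $x_{i,0}=0$ and $h_{i,0}=s_{i,0}=\nabla f_i(0)$, agent $i$ computes

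$$\begin{aligned}
x_{i,t+1}&=\arg\min_{x\in\mathcal X}\Big\{a_t\sum_{k=0}^tw_k\langle h_{i,k},x\rangle+d(x)\Big\},\\
s_{i,t+1}&=\sum_{j=1}^np_{ij}s_{j,t}+\nabla f_i(x_{i,t+1})-\nabla f_i(x_{i,t}),\\
h_{i,t+1}&=\sum_{j=1}^np_{ij}h_{j,t}+s_{i,t+1}-s_{i,t}.
\end{aligned}\tag{4}$$

The method of Liu et al. (2019) is the case $a_t\equiv a$, $w_t\equiv1$.

An *output at time $T$* is any point of $\mathcal X$ in the linear span of $\{x_{i,t}:1\le i\le n,\ t\le T\}$. This includes the last iterate, the best iterate and all weighted averages.

**Lemma 1.** If $f_i=\phi$ for all $i$, then $x_{i,t}=x_t$ for all $i$ and $t$, where $x_t$ is given by (3).

*Proof.* Suppose that $x_{i,k}=x_k$ and $h_{i,k}=s_{i,k}=\nabla\phi(x_k)$ for $k\le t$, as holds for $t=0$. The first line of (4) gives $x_{i,t+1}=x_{t+1}$. Since the rows of $P$ sum to one, the other lines give $h_{i,t+1}=s_{i,t+1}=\nabla\phi(x_{t+1})$. ∎

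## 4. Main Result

We first show that a group of long steps can be made to amplify the iterates. We then find such a group in every schedule with a large average weight. Finally, we pass from the iterates to all outputs.

Lemmas 2 and 3 concern (3) with $a_t\equiv1$ on a nonnegative orthant, so that $x_t[j]=(z_t[j])_+$. In the first lemma, a step of weight at least $H$ that ends a stretch of weight $S$ yields an amplification of order $H/\sqrt S$. Because of the square root, a step can be harmful even when it carries a small fraction of the weight around it.

**Lemma 2.** Let $p\ge1$ and $0\le t_1<\dots<t_p<\tau$. Put $V=W_{t_1}$, $B=W_{t_p}$ and $W=W_\tau$. Let $H$ and $\ell$ satisfy
$$w_{t_j}\ge H\ge16\quad(1\le j\le p),\qquad 1\le\ell\le V/4 .$$
If $p\ge2$, suppose also that

$$W_{t_p+1}-V\le\ell,\qquad16\ell^2\le HV.\tag{5}$$

Define $S_1=\ell$, $S_j=W_{t_j+1}-W_{t_{j-1}+1}$ for $j\ge2$, and
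$$\Gamma=\ell\prod_{j=1}^p\frac{H}{8\sqrt{S_j}} .$$
Then there is a convex $4$-smooth function $\phi$ on $\mathbb R^{p+2}$, with a minimizer $x^*$ over $\mathbb R_+^{p+2}$, such that

$$\|x^*\|\le2(B+1),\qquad D_\phi(x_\tau,x^*)\ge\frac1{24W}\Big(\frac{H\Gamma}{64W}-B-1\Big)_+^2.\tag{6}$$

*Proof.* See Appendix A.

Fix the absolute constants $K=2^{40}$, $A=2^{24}K^4$ and $c_0=2^{-31}K^{-4}$. They are chosen for ease of verification and are far from optimized.

**Lemma 3.** Let $\tau\ge1$ and $W_\tau\ge A\tau$. For every $R>0$ there is a convex $4$-smooth function $\phi$ in dimension $O(\log 2\tau)$, with a minimizer $x^*$ over the orthant, such that
$$\|x^*\|\le R,\qquad D_\phi(x_\tau,x^*)\ge c_0R^2 .$$

*Proof.* See Appendix B.

The next lemma adds a coordinate that the method cannot detect while its iterates remain inaccurate.

**Lemma 4.** Let $\phi$ be convex and $L_0$-smooth on $\mathbb R^m$, let $x^*$ minimize it over $\mathcal X$, and let $\delta>0$. There is a convex $7L_0$-smooth function $\Psi$ on $\mathbb R^{m+1}$ such that:

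1) $\nabla\Psi(x,0)=(\nabla\phi(x),0)$ whenever $D_\phi(x,x^*)\ge2\delta$;

2) $\Psi\ge0$ on $\mathcal X\times\mathbb R$, and $\Psi(x^*,\sqrt{2\delta/L_0})=0$;

3) $\Psi(x,0)\ge\delta$ for all $x\in\mathcal X$.

*Proof.* See Appendix C.

We can now state the two lower bounds. Both hold for every $n$ and every $P$ satisfying Assumption 2. The first covers equal weights and, more generally, nonincreasing ones.

**Theorem 1.** For all $T\ge1$ and $L,R>0$, there is a problem satisfying Assumption 1 with $\mathcal X=\mathbb R^3$ and the following property. For every positive control sequence, and all nonnegative weights with $w_0>0$ and $W_T\le Tw_0$, every output $\hat x$ of (4) at time $T$ satisfies
$$f(\hat x)-f(x^*)\ge\frac{nLR^2}{320\,T}.$$

*Proof.* Moving a factor into $a_t$, we may assume $w_0=1$. Let $\gamma=\frac1{4T}$ and
$$\phi(x)=\psi_{\gamma,\gamma}(x[1]-1)+\psi_{1,\gamma}(x[2]-1).$$
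This function is convex and $1$-smooth, has minimizer $x^*=(1,1)$, and equals $D_\phi(\cdot,x^*)$. Everywhere, $\partial_1\phi\ge-\gamma$ and $\partial_2\phi\le\gamma$, while $\partial_2\phi(0)=-1$. Hence any run of (3) satisfies
$$z_t[1]\le\gamma T=\tfrac14,\qquad z_t[2]\ge1-\gamma T=\tfrac34,\qquad1\le t\le T .$$
If $a_{t-1}\le2$, then $x_t[1]\le\frac12$. Otherwise $x_t[2]\ge\frac32$. In both cases, and also for $t=0$,
$$D_\phi(x_t,x^*)\ge\frac\gamma2-\frac{\gamma^2}2\ge\frac3{32T}.$$

Apply Lemma 4 with $\delta=\frac3{64T}$ and take $f_i=\Psi$. By Lemma 1 and induction, the iterates of every agent are $(x_t,0)$ for $t\le T$. Every output therefore has last coordinate zero, and its error is at least $n\delta$. The function $\Psi$ is $7$-smooth and has a minimizer of squared norm $2+2\delta\le2.1$. Since $64\cdot7\cdot2.1/3<320$, rescaling completes the proof. ∎

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Fix $T\ge1$, $L,R>0$, a constant control sequence $a_t\equiv a$, and any weights $w_0,\dots,w_{T-1}\ge0$.

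1) There is a problem satisfying Assumption 1, with $\mathcal X=\mathbb R^m_+$ and $m=O(T\log2T)$, on which every output $\hat x$ of (4) at time $T$ satisfies
$$f(\hat x)-f(x^*)\ge\frac{c\,nLR^2}{T}.$$

2) If the average stepsize $aW_T/T$ is at least $C/L$, there is such a problem with $m=O(\log2T)$ on which
$$f(x_{i,T})-f(x^*)\ge c\,nLR^2\qquad\text{for all }i.$$

*Proof.* Take $C=4A$ and $c=c_0/168$, and absorb $a$ into the weights.

For part 2, rescale to $L=4$. The hypothesis becomes $W_T\ge AT$, and the claim follows from Lemmas 1 and 3 and (2).

For part 1, rescale to $L=28$ and $R^2=3$. We build a sum of functions of disjoint blocks of coordinates. On an orthant, (3) acts on each block separately.

The first block is $\psi_{\gamma,\gamma}(u-1)$ with $\gamma=\frac1{2AT}$. Whenever $W_t\le AT$, its iterate is at most $\gamma W_t\le\frac12$. Its divergence from the minimizer $u=1$ is then at least
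$$\frac\gamma2-\frac{\gamma^2}2\ge\frac1{8AT}\ge\frac{c_0}T .$$

For each $\tau\le T$ with $W_\tau>AT$, add the block given by Lemma 3 with radius $1/\sqrt T$. The sum $\phi$ of all blocks is convex and $4$-smooth, and it has a minimizer $x^*$ over the orthant with $\|x^*\|^2\le2$. Since divergences are additive and nonnegative,
$$D_\phi(x_t,x^*)\ge c_0/T\qquad\text{for all }0\le t\le T .$$

Apply Lemma 4 with $\delta=\frac{c_0}{2T}$, constrain the new coordinate to be nonnegative, and take $f_i=\Psi$. This function is $28$-smooth and has a minimizer of squared norm at most $3$. As in Theorem 1, the new coordinate of every output is zero. The error is therefore at least $n\delta=c\,nLR^2/T$. ∎

**Remark 1.** The order $\frac1T$ is optimal in both theorems. For identical local objectives, $a_t\equiv1/L$ and $w_t\equiv1$ give a best-iterate error of at most $nLR^2/(2T)$, by Lemma 1 and Lu et al. (2018). For different local objectives, Liu et al. (2019, 2020) give $O(\frac1T)$ with a constant that depends on the network and the problem. Our instances use identical objectives, so they do not address the dependence on the spectral gap.

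**Remark 2.** The problem in Theorem 1 does not depend on the parameters, so the bound also covers adaptive and random control sequences. The problems in Theorem 2 depend on the weights. Constraints are necessary there, because for $\mathcal X=\mathbb R^m$ and identical objectives the silver schedule attains $O(T^{-\vartheta})$.

## 5. Example

We apply Lemma 2 to the silver schedule
$$aw_t=\frac{1+\varrho^{\,v(t+1)-1}}L,\qquad\varrho=1+\sqrt2,$$
where $2^{v(k)}$ is the largest power of two dividing $k$. Its first $2^q-1$ terms sum to $(\varrho^q-1)/L$. At the horizons $T=2^b-1$, projected gradient descent with these stepsizes has error $O(LR^2T^{-\vartheta})$ (Bok and Altschuler, 2025).

Normalize $a=1$ and $L=4$. Fix an integer $r\ge1$, let $b$ be large, and put $q=b-r-6$. The indices $t$ with $2^{b-1}<t+1<2^{b-1}+2^q$ have weight $\ell=(\varrho^q-1)/4$. Among them, select the $p=2^r-1$ indices for which $2^{q-r}$ divides $t+1$. Each has weight at least $H=\varrho^{q-r-1}/4$. Since $V\ge\varrho^{b-1}/4$, we have $\ell\le V/4$ and
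$$HV\ge\varrho^{2q+4}/16\ge\varrho^{2q}\ge16\ell^2 .$$

Thus Lemma 2 applies. For fixed $r$, the quantities $H$, $\ell$ and $B$ are all of order $W$. Because $S_j\le\ell$, we get $\Gamma=\Omega(W^{1+p/2})$. By (6) and rescaling, some instance has last-iterate error $\Omega(nLR^2\,T^{p-1})$, with a constant depending on $r$. Since $r$ is arbitrary, the worst-case error of dual averaging at these horizons grows faster than any power of $T$.

## 6. Conclusion

The $O(\frac1t)$ rate of distributed dual averaging on smooth convex constrained problems cannot be improved by any control sequence when the weights are equal. Nor can it be improved by any predetermined nonnegative weights when the control sequence is constant. Stepsize acceleration therefore depends on how the projection is applied. Three questions remain open: adaptive or random weights, simultaneous variation of both sequences beyond the range of Theorem 1, and the best constants in Theorem 2.

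## Appendix A. Proof of Lemma 2

*Step 1: the function.* Index the coordinates by $0,\dots,p+1$. Put
$$\epsilon_j=\frac1{2\sqrt{S_j}}\le\frac12,\qquad\mu=\frac1{4W},\qquad b_1=V-\ell,\qquad b_j=0\quad(j\ge2).$$
For numbers $\lambda_j\ge0$ chosen in Step 2, define

$$\begin{aligned}
\phi(x)={}&\psi_{1,0}(x[0]-B-1)+\sum_{j=1}^p\Big\{\frac12\big(\epsilon_j(x[j-1]-b_j)-x[j]\big)_+^2+\lambda_jx[j]\Big\}\\
&+\frac\mu2\Big\{(x[p]-x[p+1])^2+x[p+1]^2\Big\}.
\end{aligned}\tag{A.1}$$

Coordinate $0$ measures the elapsed weight. Coordinate $j$ will stay at zero until the step $t_j$, and coordinate $p+1$ will retain the error until time $\tau$.

The function is convex. Its three parts have smoothness constants at most $1$, $(1+\frac12)^2$ and $3\mu$, so it is $4$-smooth.

Given $x\ge0$, define successively
$$\hat x[0]=\min\{x[0],B+1\},\qquad\hat x[j]=\min\{x[j],\epsilon_j\hat x[j-1]\},\qquad\hat x[p+1]=\hat x[p]/2 .$$
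Passing from $x$ to $\hat x$ preserves the Huber term and does not increase the linear terms. The $j$th squared positive part does not increase if $\hat x[j]=x[j]$, and vanishes otherwise. The last part of (A.1) becomes $\mu\hat x[p]^2/4$, whereas it was at least $\mu x[p]^2/4$. By compactness, there is thus a minimizer over the orthant with

$$0\le x^*[j]\le2^{-j}(B+1)\qquad\text{for all }j.\tag{A.2}$$

This gives the first inequality in (6).

*Step 2: a candidate trajectory.* We define vectors $\xi_t$ for $t\le t_p+1$, one coordinate after another. Write
$$\kappa_{j,t}=\begin{cases}\epsilon_j(\xi_t[j-1]-b_j)_+,&t\le t_j,\\0,&t>t_j.\end{cases}$$
Let $\xi_0[0]=0$ and

$$\xi_{t+1}[0]=\xi_t[0]+w_t(1-\epsilon_1\kappa_{1,t}).\tag{A.3}$$

Once coordinate $j-1$ has been defined, where $1\le j\le p$, set

$$\lambda_j=\frac1{W_{t_j}}\sum_{t<t_j}w_t\kappa_{j,t},\qquad r_j=w_{t_j}(\kappa_{j,t_j}-\lambda_j).\tag{A.4}$$

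Let $\xi_t[j]=0$ for $t\le t_j$, let $\xi_{t_j+1}[j]=r_j$, and let

$$\xi_{t+1}[j]=\xi_t[j]-w_t(\lambda_j+\epsilon_{j+1}\kappa_{j+1,t}),\qquad t_j<t\le t_p.\tag{A.5}$$

This is not circular, since $\kappa_{j+1,t}$ depends only on $\xi_t[j]$. Finally, let $\xi_t[p+1]=0$.

Put $r_0=\ell$ and $F_j=\epsilon_jr_{j-1}$. We prove the following for $j=1,\dots,p$ by induction.

(a) $0\le\kappa_{j,t}\le F_j$ and $\kappa_{j,t_j}\ge F_j/2$. The indices $t<t_j$ with $\kappa_{j,t}>0$ have weight at most $\ell$. Also, $\epsilon_j(\xi_t[j-1]-b_j)\le2F_j$ for $t\le t_p$.

(b) $\lambda_j\le F_j\ell/V\le F_j/4$ and $r_j\ge HF_j/4$.

(c) $r_j/2\le\xi_t[j]\le r_j$ for $t_j<t\le t_p+1$.

We begin with (a) for $j=1$. By (A.3), $\xi_t[0]\le W_t$. Hence $\xi_t[0]-b_1$ is at most $\ell$ for $t\le t_1$, and at most $2\ell$ for $t\le t_p$. In particular $\epsilon_1\kappa_{1,t}\le\epsilon_1^2\ell=\frac14$, so $\xi_t[0]$ is nondecreasing. Moreover, $\kappa_{1,t}>0$ requires $W_t>V-\ell$, and such indices $t<t_1$ have weight at most $\ell$. Thus $\xi_{t_1}[0]\ge V-\ell/4$, which gives $\kappa_{1,t_1}\ge\frac34F_1$.

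For every $j$, statement (b) follows from (a) and (A.4).

Statement (c) is immediate for $j=p$. For $j<p$, the sequence (A.5) is nonincreasing. By (b) and (5), its total decrease is at most
$$\lambda_j\ell+\epsilon_{j+1}^2S_{j+1}r_j\le\frac{F_j\ell^2}V+\frac{r_j}4\le\frac{HF_j}{16}+\frac{r_j}4\le\frac{r_j}2 .$$
This proves (c). It also shows that

$$\kappa_{j+1,t}=0\quad(t\le t_j),\qquad\tfrac12F_{j+1}\le\kappa_{j+1,t}\le F_{j+1}\quad(t_j<t\le t_{j+1}).\tag{A.6}$$

Together with (c) and $S_{j+1}\le\ell$, this gives (a) for $j+1$ and closes the induction. Statement (b) now yields

$$r_p\ge\Gamma,\qquad\lambda_p\le r_p/H.\tag{A.7}$$

*Step 3: the method follows the candidate.* For $t\le t_p$, the $j$th positive part in (A.1), evaluated at $\xi_t$, equals $\kappa_{j,t}$. For $t\le t_j$ this holds because $\xi_t[j]=0$. For $t>t_j$ it follows from (a) and the bound $\xi_t[j]\ge HF_j/8\ge2F_j$.

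We also have $\xi_t[0]\le B$ and $\xi_t[p]=\xi_t[p+1]=0$ for $t\le t_p$. With the convention $\epsilon_{p+1}\kappa_{p+1,t}=0$, it follows that
$$\partial_0\phi(\xi_t)=-1+\epsilon_1\kappa_{1,t},\qquad\partial_j\phi(\xi_t)=\lambda_j-\kappa_{j,t}+\epsilon_{j+1}\kappa_{j+1,t},\qquad\partial_{p+1}\phi(\xi_t)=0 .$$

Let $\zeta_t=-\sum_{k<t}w_k\nabla\phi(\xi_k)$. Its first and last coordinates are those of $\xi_t$. For $1\le j\le p$,
$$\zeta_t[j]=\sum_{k<t}w_k(\kappa_{j,k}-\lambda_j),\qquad t\le t_j+1 .$$
The summands are first nonpositive and then nonnegative. For $j=1$, this is because $\kappa_{1,k}$ is nondecreasing for $k\le t_1$. For $j\ge2$, it follows from (A.6) and (b). By (A.4), the sum vanishes at $t=t_j$. It is therefore nonpositive for all $t\le t_j$, and equals $r_j$ at $t=t_j+1$. Afterwards $\zeta_t[j]$ obeys (A.5) and is positive by (c).

Hence $\xi_t$ is the projection of $\zeta_t$ onto the orthant. By induction on $t$, we obtain $x_t=\xi_t$ and $z_t=\zeta_t$ for $t\le t_p+1$.

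*Step 4: the error persists.* On the whole orthant, $\partial_p\phi(x)\le\lambda_p+\mu x[p]$. For $t<\tau$, the map $u\mapsto u-\mu w_tu_+$ is nondecreasing. Starting from $z_{t_p+1}[p]=r_p$, and using (A.7) and $\mu\le1/H$, induction gives
$$z_t[p]\ge r_p\Big(1-\frac{2(W_t-W_{t_p+1})}H\Big),\qquad t_p<t\le\tau .$$
Thus $x_t[p]\ge r_p/2$ for those $t$ in this range that satisfy $W_t-W_{t_p+1}\le H/4$.

The last dual coordinate remains nonnegative and obeys
$$z_{t+1}[p+1]=(1-2\mu w_t)z_t[p+1]+\mu w_tx_t[p].$$
Since $\prod_{t<\tau}(1-2\mu w_t)\ge1-2\mu W=\frac12$, we get
$$x_\tau[p+1]\ge\frac\mu2\sum_{t<\tau}w_tx_t[p].$$

If $W-W_{t_p+1}\le H/4$, then $x_\tau[p]\ge r_p/2$. Otherwise, $x_t[p]\ge r_p/2$ on a set of indices $t<\tau$ of weight at least $H/4$. In both cases,

$$\max\{x_\tau[p],x_\tau[p+1]\}\ge\frac{Hr_p}{64W}.\tag{A.8}$$

The Hessian of the last part of (A.1), in these two coordinates, is
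$$\mu\begin{bmatrix}1&-1\\-1&2\end{bmatrix}\succeq\frac\mu3I .$$
The other parts have nonnegative divergence. Combining (A.2), (A.7) and (A.8) proves (6). ∎

## Appendix B. Proof of Lemma 3

Write $W=W_\tau\ge A$. All indices below are less than $\tau$. By rescaling with $\alpha=1$, it suffices to prove the claim for one value of $R$.

*Case 1: some $H=w_s$ is at least $W/K$, and $V=W_s<4$.* Let $\nu=H/(2W)\le\frac12$, and take the scalar function
$$\phi(u)=\psi_{1,\nu}(u-V-1),\qquad x^*=V+1<5 .$$
Then $z_t=W_t$ for $t\le s+1$. Later steps lower $z_t$ by at most $\nu W=H/2$ in total, so $x_\tau-x^*\ge H/2-1$. Consequently,
$$D_\phi(x_\tau,x^*)\ge\frac{\nu H}4\ge\frac W{8K^2}\ge25,$$
and we take $R=5$.

*Case 2: some $H=w_s$ is at least $W/K$, and $V=W_s\ge4$.* Apply Lemma 2 with $p=1$, $t_1=s$ and $\ell=V/4$. Then $B=V$ and $\Gamma=H\sqrt V/16$, so
$$\frac{H\Gamma}{64W}\ge\frac{W\sqrt V}{2^{10}K^2}\ge\frac{V\sqrt W}{2^{10}K^2}\ge4V\ge2(B+1).$$
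By (6),
$$\|x^*\|\le4V,\qquad D_\phi(x_\tau,x^*)\ge\frac{V^2}{24\cdot2^{22}K^4}\ge c_0(4V)^2 ,$$
and we take $R=4V$.

*Case 3: every weight is less than $W/K$.* Call $t$ *late* if $W_t\ge W/4$. The indices that are not late have weight at most $W/4+W/K\le W/2$. The indices with $w_t<K$ have weight at most $K\tau\le W/4$. Hence the late indices with $w_t\ge K$ have weight at least $W/4$.

For each power of two $H\in[K,W/K]$, let $N_H$ count the late indices with $H\le w_t<2H$. Some $H$ satisfies
$$\frac{N_HH}W\ge H^{-1/4}+\Big(\frac HW\Big)^{1/4}.$$
Otherwise, summing two geometric series would bound the weight of all these indices by
$$2W\cdot\frac{2K^{-1/4}}{1-2^{-1/4}}<\frac W4 .$$
Fix such an $H$, and put $N=N_H$ and $\Delta=W/N$. Then

$$\Delta\le H^{5/4},\qquad\Delta\le H^{3/4}W^{1/4}.\tag{B.1}$$

Let $\omega=\log W/\log H>1$ and $p=1+\lceil24\omega\rceil\le26\omega$. Since $W/H\ge K$ and $W/H=H^{\omega-1}\ge K^{\omega-1}$,

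$$256p^2\le2^{18}\omega^2\le2^{20\max\{1,\omega-1\}}\le(W/H)^{1/2}.\tag{B.2}$$

In particular, (B.1) gives $N\ge(W/H)^{3/4}\ge p$.

List the $N$ indices in increasing order, and form $\lfloor N/p\rfloor\ge N/(2p)$ disjoint groups of $p$ consecutive members. The groups occupy disjoint time intervals. One of them, $t_1<\dots<t_p$, therefore satisfies
$$W_{t_p+1}-W_{t_1}\le\ell:=2p\Delta .$$
Here $V=W_{t_1}\ge W/4\ge H$. By (B.1) and (B.2),
$$16\ell^2\le64p^2H^{3/2}W^{1/2}\le HW/4\le HV\le V^2 .$$
Since also $\ell\ge H$, all hypotheses of Lemma 2 hold.

We have $\sum_{j\ge2}S_j\le\ell\le4(p-1)\Delta$. The arithmetic–geometric mean inequality and (B.1) give
$$\Gamma\ge\frac{H\sqrt\ell}8\Big(\frac H{16\sqrt\Delta}\Big)^{p-1}\ge\Big(\frac{H^{3/8}}{16}\Big)^{p-1}\ge H^{(p-1)/8}\ge W^3 .$$
Because $B+1\le W$, (6) yields
$$\|x^*\|\le2W,\qquad D_\phi(x_\tau,x^*)\ge\frac{(W^2-W)^2}{24W}\ge(2W)^2 ,$$
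and we take $R=2W$.

Finally, $W=N\Delta\le\tau H^{5/4}$ implies $\omega\le\frac54+\frac1{40}\log_2\tau$. The dimension $p+2$ is therefore $O(\log2\tau)$. ∎

## Appendix C. Proof of Lemma 4

Put
$$G(x)=D_\phi(x,x^*),\qquad q(u)=\frac{L_0}2\Big(u-\sqrt{2\delta/L_0}\Big)^2 .$$
Both functions are nonnegative, convex and $L_0$-smooth. Hence $\|\nabla G\|^2\le2L_0G$ and $(q')^2=2L_0q$. Define
$$M(x,u)=\max_{0\le\theta\le1}\big\{\theta G(x)+(1-\theta^2)q(u)\big\},\qquad\Psi(x,u)=\langle\nabla\phi(x^*),x-x^*\rangle+M(x,u).$$
As a maximum of convex functions, $M$ is convex, and $q\le M\le G+q$. The linear term is nonnegative on $\mathcal X$, and $q(0)=\delta$. This proves statements 2 and 3.

Where $q>0$, the unique maximizer is $\theta=\min\{1,G/(2q)\}$, and

$$\nabla M=\big(\theta\nabla G,\ (1-\theta^2)q'\big).\tag{C.1}$$

If $u=0$ and $G(x)\ge2\delta$, then $\theta=1$. This proves statement 1.

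It remains to check smoothness. On each of the two open half-spaces where $q>0$, the gradient (C.1) is locally Lipschitz. Its derivative is, almost everywhere,
$$\begin{bmatrix}\theta\nabla^2G&0\\0&(1-\theta^2)L_0\end{bmatrix}+\mathbf 1_{\{G<2q\}}\frac{vv^{\mathrm T}}{2q},\qquad v=(\nabla G,\,-2\theta q').$$
When $G<2q$, we have $\|v\|^2\le2L_0G+8L_0q\le12L_0q$. Thus $\nabla M$ is $7L_0$-Lipschitz on each half-space.

Now consider a point of the separating hyperplane $\{q=0\}$. If $G>0$ there, then $M=G$ in a neighborhood. If $G=0$ there, then $0\le M\le G+q$ shows that $M$ has gradient zero at that point, and $\|\nabla M\|\le\|\nabla G\|+|q'|$ shows that the gradient is continuous at it. Hence $M$ is continuously differentiable, and the Lipschitz bound extends across the hyperplane. ∎
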